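\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,mathtools,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\setV}{\mathcal{V}}
\newcommand{\setK}{\mathcal{K}}
\newcommand{\setC}{\mathcal{C}}
\newcommand{\Co}{\mathit{Co}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}

\title{\LARGE \bf The cost of stabilizing a polytopic system\\ without offline data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust data-driven controllers for polytopic time-varying systems are designed from offline experiments at the vertices of the polytope. We study what it costs to do without these experiments.

The plant is noise-free, with $n$ measured states and $m\le n$ inputs. It is only known to admit a quadratically stabilizing gain with settling time $\ell$, with matrix norms and conditioning bounded by a number $M\ge\max\{2,\ell^4\}$. Its parameter sequence is fixed in advance and has dwell time $\tau\le\ell$. Let $r=\min\{\ell/\tau,n\}$.

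We prove that, once $r$ exceeds an absolute constant, every adaptive controller, even a randomized one, suffers an overshoot $\exp(e^{\Omega(r)})$ on some such plant. One effective input and a number of vertices polynomial in $\ell$ suffice. Conversely, the overshoot $\exp((nM)^{O(r)})$ is attainable if $\tau=1$, or if $\tau\ge 2n+m$ and the switching instants are known. In these two cases, the double logarithm of the optimal overshoot equals $r$ up to a factor $O(\log nM)$. In particular, dropping polynomially many offline samples can raise the overshoot from polynomial to doubly exponential in $n$.
\end{abstract}

\section{Introduction}
A standard model for a plant with uncertain, time-varying parameters is a linear difference inclusion (LDI) whose matrices range over a polytope. If the vertices are known, linear matrix inequalities (LMI) provide a robust gain and a common quadratic Lyapunov function~\cite{kothare}. The informativity framework~\cite{informativity} allows the vertex models to be replaced by data recorded at each vertex~\cite{nguyen}.

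Sanchez, Fele and Limon~\cite{sanchez} add a rolling window of online measurements to this design. In their scheme the offline data are responsible for stability and the online data for performance. The adaptive scheme of~\cite{xie} divides the work in the same way, with a prior uncertainty set in place of the offline data. Holding a plant at each of its extreme operating conditions is demanding, so one would like to know whether this division is necessary. If a robust gain exists, can a controller that probes the running plant stabilize it at a moderate cost?

For time-invariant plants the answer is well understood. Without noise, $n+m$ steps reveal all that is needed~\cite{experiment,gramlich}. The transient is in general exponential in the dimension~\cite{chenhazan}, and for fully actuated plants it remains singly exponential under small model errors~\cite{misspec}. Exponentially many samples can be necessary in the presence of noise~\cite{tsiamis,zeng}. For time-varying plants, the online methods of~\cite{rotulo,yu} require sufficiently rare or slow changes. Searching through all gains, as in~\cite{martensson,fubarmish}, avoids this requirement but involves exponentially many candidates. The sampling method of~\cite{wang} handles arbitrary switching, using a known input matrix and independent restarts that cover the unit sphere. For unknown time-varying systems, \cite{minasyan} gives regret lower bounds against disturbance-feedback policies and an inefficient algorithm competing with static gains. It also shows that planning over static gains is NP-hard. These results leave open how much the existence of a well-conditioned common Lyapunov function helps a controller that sees a single trajectory.

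Here we show that the governing quantity is the \emph{number of parameter changes per settling time} of the unknown robust loop, capped at the state dimension. Denote it by $r$. For noise-free plants with $m\le n$, and with a bound $M$ on norms and conditioning that is at least the fourth power of the settling time, the optimal overshoot $\Gamma$ satisfies
\begin{equation}\label{eq:law}
c_0\,r\;\le\;\log\log\Gamma\;\le\;C\,r\log(nM)\qquad(r\ge225).
\end{equation}
The lower bound holds for every dwell time. The upper bound is proved when the parameters may change at every step, and when they change at known instants at least $2n+m$ steps apart.

The lower bound does not use an adversary that reacts to the input. The parameters are chosen before the experiment, and the controller may randomize. This matters, because randomization can lower the overshoot by a full exponential (Remark~\ref{rem:det}), so a bound for deterministic controllers would not settle the question.

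\textit{Paper organization:} Section~\ref{sec:prelim} states the problem. Section~\ref{sec:lower} constructs an LDI whose online data remain uninformative for an exponentially long time. Section~\ref{sec:upper} shows how one random experiment can evaluate all gains at once. The main theorem is in Section~\ref{sec:main}, followed by examples in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusions}.

\section{Preliminaries}\label{sec:prelim}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $|x|_P=(x^TPx)^{1/2}$, and $\Co$ for the convex hull. The symbols $c_0$ and $C$ denote positive absolute constants. We use the volume bound: in a normed space of dimension $N$, an $\epsilon$-separated subset of a ball of radius $\rho$ has at most $(1+2\rho/\epsilon)^N$ points, so the ball contains an $\epsilon$-net of at most this size.

The plant is
\begin{equation}\label{eq:ldi}
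x_{k+1}=A_kx_k+B_ku_k,\qquad (A_k,B_k)\in\Co(\setV),
\end{equation}
where $x_k\in\R^n$ is measured, $u_k\in\R^m$, and $\setV$ is a finite set of matrix pairs, called vertices.

\begin{definition}\label{def:class}
Let $M\ge2$ and let $\ell\ge1$ be an integer. We write $\setV\in\setC(n,m,M,\ell)$ if there are $K$, $P=P^T$, $\kappa\in[1,M]$ and $\lambda\in(0,1)$ such that, for all $(A,B)\in\setV$,
\begin{subequations}\label{eq:class}
\begin{gather}
\|A\|,\|B\|,\|K\|\le M,\quad I\preceq P\preceq\kappa^2I,\quad \kappa\lambda^\ell\le\tfrac12,\\
(A+BK)^TP(A+BK)\preceq\lambda^2P.
\end{gather}
\end{subequations}
\end{definition}

By convexity, \eqref{eq:class} extends to $\Co(\setV)$. Under $u=Kx$ and arbitrary parameter variation, the state norm therefore grows by a factor of at most $M$ and is at least halved after $\ell$ steps. We call $\ell$ the settling time. The class grows with $M$ and $\ell$. A plant can also be padded with inputs that have no effect and with states that are mapped to zero.

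Suppose that $n+m$ triplets $(x^+,x,u)$ with linearly independent $(x,u)$ are available at each vertex, possibly from separate experiments as in~\cite{sanchez}. They determine $\setV$, and an LMI then gives a gain with overshoot at most $M$. This is our benchmark.

\subsection{Control from online data}
A \emph{controller} chooses $u_k$ as a measurable function of $x_0,\dots,x_k$ and of a random seed. Its memory, computation and input size are unrestricted. A \emph{$\tau$-schedule} is an infinite sequence of instants $0=k_0<k_1<\cdots$ with gaps at least $\tau$. A parameter sequence \emph{follows} the schedule if it is constant on every interval $[k_i,k_{i+1})$. Parameter sequences are deterministic, so they do not depend on the seed.

\begin{definition}\label{def:overshoot}
The \emph{optimal overshoot} $\Gamma(n,m,M,\ell,\tau)$ is the infimum of the numbers $g$ with the following property. For every $\tau$-schedule there is a controller such that
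\[
\Prob\Big\{\sup_k|x_k|\le g|x_0|\Big\}\ge\tfrac12
\]
for all $x_0$, all $\setV\in\setC(n,m,M,\ell)$, and all sequences in $\Co(\setV)$ that follow the schedule.
\end{definition}

The controller thus knows the class and the schedule, but not $\setV$, $K$ or $P$. For $\tau=1$, the schedule $k_i=i$ allows arbitrary variation and conveys no information.

\section{An LDI with uninformative online data}\label{sec:lower}
The plant of this section hides orthogonal matrices $D_1,\dots,D_h$ and repeats the following exchange. It displays a vector $\zeta_j$, receives an answer $v_j$, and then displays $\zeta_{j+1}=R_jv_j$, where $R_j$ is a fresh random orthogonal matrix. The robust gain answers $v_j=D_j\zeta_j$. After $h$ answers, the plant restarts from an amplified copy of the difference between $R_hv_h$ and the vector that the robust gain would have produced. Hiding the factors of a product by random group elements is an idea familiar from cryptography~\cite{kilian} and randomized benchmarking~\cite{emerson}.

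The difficulty is to realize this exchange in an LDI that is stabilizable under \emph{all} parameter sequences. The correct final vector depends on past parameters, and storing it in the state would disclose it. We store only vectors that the controller has already seen, and recover the difference from a telescoping sum.

\subsection{The polytope}
Fix integers $p,q\ge1$ with $d\coloneqq pq\ge3$, an integer $h\ge3$, and an odd integer $\tau'\ge1$. Put
\begin{gather*}
L=qh,\qquad T=2L\tau',\qquad\gamma=90T,\\
\lambda=(3T)^{-1/T},\qquad\mu=\lambda/(1+2/T).
\end{gather*}
Note that
\begin{equation}\label{eq:gain4}
\gamma\mu^T\ge30e^{-2}>4.
\end{equation}
Let $D=(D_1,\dots,D_h)\in O(d)^h$. We say that the \emph{stage} $s=(j-1)q+i$, with $1\le i\le q$, belongs to \emph{group} $j$. Let $K_s\in\R^{p\times d}$ be the $i$-th block of $p$ rows of $D_j$.

The input lies in $\R^p$. The state consists of \emph{registers} $z_s\in\R^d$ and two \emph{banks} of records $(a_{s,c},b_{s,c})\in\R^d\times\R^p$, where $1\le s\le L$ and $c\in\{0,1\}$. Its dimension is $n_0=L(3d+2p)$. Define
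\[
Kx=\sum_{s=1}^LK_sz_s,\qquad e_{s,c}=b_{s,c}-K_sa_{s,c},
\]
and let $z,a,b,e$ denote the stacked vectors. We use two kinds of linear maps $(x,u)\mapsto x^+$.

The \emph{write map} $\mathsf W(s,c)$ sets
\[
a_{s,c}^+=z_s,\qquad b_{s,c}^+=K_sz_s+u-Kx,
\]
and leaves the other coordinates unchanged.

The \emph{move map} $\mathsf M(s,Q,G)$ ignores $u$, exchanges the contents of the two banks, and sets
\[
z^+=F_s(Q)z+Ge.
\]
Here $F_s(Q)z$ has $Qz_s$ in register $s+1$, has $Q^Tz_{s+1}$ in register $s$, and is zero elsewhere, with indices taken modulo $L$. The matrix $G$ is an $L\times2L$ array of $d\times p$ blocks.

Take a $1/(T+1)$-net in the unit ball of $(\R^{d\times d},\|\cdot\|)$ and multiply it by $1+1/T$. The resulting set $\mathcal N$ has at most $(2T+3)^{d^2}$ elements, all of norm at most $1+1/T$. Comparing support functions shows that $\Co(\mathcal N)$ contains the unit ball.

Let $\setV_D$ consist of all maps $\mu\mathsf W(s,c)$ and all maps $\mu\mathsf M(s,Q,G)$ in which $Q\in\mathcal N$ and $G$ vanishes outside one block. That block must equal $L\gamma$ times the first $p$ columns of an element of $\mathcal N$.

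\begin{lemma}\label{lem:member}
The set $\setV_D$ belongs to $\setC(n_0,p,(5T)^4,5T)$ and has at most $3L^3(2T+3)^{2d^2}$ elements. Its convex hull contains $\mu\mathsf M(s,Q,G)$ whenever $\|Q\|\le1$ and $G$ has at most $L$ nonzero blocks, each of norm at most $\gamma$.
\end{lemma}
\begin{proof}
There are at most $2L+2L^3|\mathcal N|^2$ vertices. A matrix $G$ as in the statement is an average of $L$ single-block matrices of norm at most $L\gamma$. Since $\mathsf M(s,Q,G)$ is affine in $(Q,G)$, the last claim follows.

Put $\beta=T^2\gamma$ and
\[
|x|_*^2=|z|^2+T^{-2}|a|^2+\beta^2|e|^2 .
\]
Let $u=Kx$. A write map replaces $a_{s,c}$ by $z_s$ and $e_{s,c}$ by zero, so $|x^+|_*^2\le(1+T^{-2})|x|_*^2$. A move map preserves $|a|$ and $|e|$. At a vertex we have $\|F_s(Q)\|\le1+1/T$ and $|Ge|\le T\gamma|e|\le|x|_*/T$. Hence $|x^+|_*\le(1+2/T)|x|_*$ for both kinds of map. After multiplication by $\mu$, every vertex contracts $|\cdot|_*$ by the factor $\lambda$.

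From $\|K_s\|\le1$ we get $|x|^2\le3T^2|x|_*^2$ and $|x|_*^2\le3\beta^2|x|^2$. We may thus take $x^TPx=3T^2|x|_*^2$ and $\kappa=3T\beta=270T^4$. Then $\kappa\lambda^{5T}=270/(243T)\le1/2$. Finally, $\|B\|\le1$, $\|K\|\le\sqrt L$ and $\|A\|\le\kappa+\sqrt L\le(5T)^4$.
\end{proof}

\subsection{The parameter sequence}
Initially, $z_1$ is a fixed unit vector and all other coordinates vanish. We work with the variables $\mu^{-k}x_k$ and $\mu^{-k}u_k$, which evolve by the maps $\mathsf W$ and $\mathsf M$ without the factor $\mu$.

Time is divided into \emph{periods} of $T$ steps. Each period has its own matrices $R_1,\dots,R_h\in O(d)$, from which we form
\[
W_h=R_h,\qquad W_{j-1}=W_jD_jR_{j-1}.
\]
A period runs through the stages $s=1,\dots,L$. Let $j$ be the group of $s$, and let $c$ be the parity of the number of stages completed since time zero. Write $\varepsilon_{j,c}\in\R^d$ for the stack of the $q$ vectors $e_{\sigma,c}$ with $\sigma$ in group $j$.

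In stage $s$, the map $\mathsf W(s,c)$ is held for $\tau'$ steps. Then $\mathsf M(s,Q,G)$ is held for $\tau'$ steps, with the following data.
\begin{enumerate}
\item[(a)] If $s$ is not last in its group, $Q=I$ and $G=0$.
\item[(b)] If $s$ is last in a group $j<h$, then $Q=R_jD_j$, and $G$ acts only on registers $s$ and $s+1$, through
\[
z_{s+1}^+=Qz_s+R_j\varepsilon_{j,c},\quad
z_s^+=Q^Tz_{s+1}-D_j^T\varepsilon_{j,1-c}.
\]
\item[(c)] If $s=L$, then $Q=0$, and $G$ acts only on register $1$, through $z_1^+=\gamma\sum_{i=1}^hW_i\varepsilon_{i,c}$.
\end{enumerate}
By Lemma~\ref{lem:member}, these maps, multiplied by $\mu$, lie in $\Co(\setV_D)$. They follow the schedule $k_i=i\tau'$ and do not depend on the inputs.

Let $v_j\in\R^d$ be the stack of the last inputs of the $q$ write phases of group $j$. Let $\zeta_1$ be the value of $z_1$ at the start of the period, and put $\zeta_{j+1}=R_jv_j$.

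\begin{lemma}\label{lem:trajectory}
At the end of a period all registers vanish except $z_1$, which equals
\begin{equation}\label{eq:restart}
\zeta_1^+=\gamma\,(R_hv_h-W_1D_1\zeta_1).
\end{equation}
Up to the choice of the last entry of $v_j$, the states of the period are determined by its initial state, the inputs, and $\zeta_1,\dots,\zeta_j$. All states of the period are determined by its initial state, the inputs, and $\zeta_1,\dots,\zeta_h,\zeta_1^+$. These dependencies do not involve $D$ or the $R_j$.
\end{lemma}
\begin{proof}
We show by induction that, when stage $s$ of group $j$ starts, $z_s=\zeta_j$, the other registers vanish, and bank $1-c$ vanishes. During the write phase we then have $Kx=K_sz_s$, so each step stores $(\zeta_j,u)$ in the record $(s,c)$. Once group $j$ has been written, its errors in the occupied bank equal $v_j-D_j\zeta_j$ for the rest of the period.

In case (a), the vector $\zeta_j$ alternates between registers $s$ and $s+1$. In case (b), the first step gives $z_s=0$ and
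\[
z_{s+1}=R_jD_j\zeta_j+R_j(v_j-D_j\zeta_j)=\zeta_{j+1}.
\]
The records are now in bank $1-c$. The second step therefore gives $z_{s+1}=0$ and
\[
z_s=D_j^Tv_j-D_j^T(v_j-D_j\zeta_j)=\zeta_j,
\]
which restores the state at the start of the phase. In case (c), all registers vanish after each even step. After each odd step, the only register that can be nonzero is
\[
z_1=\gamma\sum_{i=1}^h(W_iv_i-W_iD_i\zeta_i).
\]
For $i\ge2$ we have $W_iD_i\zeta_i=W_{i-1}v_{i-1}$, so this sum telescopes to~\eqref{eq:restart}. Since $\tau'$ is odd, the induction continues in all three cases. We have listed every state that occurs, and the remaining claims follow from this list.
\end{proof}

\subsection{Information in the trajectory}
Now draw $D_1,\dots,D_h$ and the matrices $R_j$ of all periods independently from the Haar measure. Fix a deterministic controller. In each period define the unit vectors
\begin{gather*}
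\xi_1=\zeta_1/|\zeta_1|,\qquad\omega_j=v_j/|v_j|,\\
\xi_{j+1}=R_j\omega_j,\qquad\psi=W_1D_1\xi_1,
\end{gather*}
where $0/|0|$ means a fixed unit vector. Call $(\xi_2,\dots,\xi_{h+1},\psi)$ the \emph{transcript} of the period. We have $\zeta_{j+1}=|v_j|\xi_{j+1}$ and
\begin{equation}\label{eq:restart2}
\zeta_1^+=\gamma\,(|v_h|\xi_{h+1}-|\zeta_1|\psi).
\end{equation}
By Lemma~\ref{lem:trajectory}, the trajectory is a function of the transcripts alone. Moreover, $\omega_j$ is a function of the earlier transcripts and of $\xi_2,\dots,\xi_j$.

Let $\Prob_1$ be the joint law of $D$ and the first $N$ transcripts. Let $\Prob_0$ be the law under which $D$ is Haar distributed and all transcript entries are uniform on the sphere, independent of each other and of $D$. We write $\TV$ for the largest difference between the probabilities that two laws assign to an event.

\begin{lemma}\label{lem:tv}
$\TV(\Prob_1,\Prob_0)\le\frac14Nd^{(3-h)/2}$.
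\end{lemma}
\begin{proof}
We use the Fourier method for random walks~\cite{diaconis} and the following facts~\cite[Ch.~2]{atkinson}. Under the uniform probability measure on the sphere of $\R^d$, the spaces $\mathcal H_\alpha$ of spherical harmonics of degree $\alpha\ge0$ are orthogonal and $O(d)$-invariant. They span a dense subspace of the continuous functions. For $\alpha\ge1$ their dimensions are
\begin{equation}\label{eq:dim}
N_\alpha=\tbinom{\alpha+d-2}{\alpha}+\tbinom{\alpha+d-3}{\alpha-1}\ge2\alpha+d-2.
\end{equation}
An orthonormal basis $\{Y_{\alpha,i}\}$ of $\mathcal H_\alpha$ satisfies
\begin{equation}\label{eq:addition}
\textstyle\sum_iY_{\alpha,i}(\omega)Y_{\alpha,i}(y)=N_\alpha Z_\alpha(\omega^Ty),
\end{equation}
where $Z_\alpha$ is a polynomial with $Z_\alpha(1)=1$. Hence $Z_\alpha(\omega^Ty)^2$ has mean $1/N_\alpha$ for uniform $y$. The elements of $\mathcal H_\alpha$ that are invariant under the stabilizer of $\omega$ are the multiples of $y\mapsto Z_\alpha(\omega^Ty)$. Consequently, if $R$ is uniform among the orthogonal matrices with $R\omega=\xi$, then
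\begin{equation}\label{eq:mean}
\E\,Y(Ry)=Y(\xi)Z_\alpha(\omega^Ty),\qquad Y\in\mathcal H_\alpha.
\end{equation}

Consider one period, and condition on $D$ and the earlier transcripts. Let $U(y)$ be a measurably chosen orthogonal matrix with first column $y$. Write
\[
R_j=U(\xi_{j+1})\operatorname{diag}(1,S_j)\,U(\omega_j)^T,\quad S_j\in O(d-1).
\]
Given $R_1,\dots,R_{j-1}$, the vector $\omega_j$ is fixed and $R_jU(\omega_j)$ is Haar distributed. Thus $\xi_2,\dots,\xi_{h+1},S_1,\dots,S_h$ are independent and uniform. Condition also on $\xi_2,\dots,\xi_{h+1}$, which fixes all the $\omega_j$. The $R_j$ are then independent, and each is uniform subject to $R_j\omega_j=\xi_{j+1}$.

Put $\psi_1=\xi_1$ and $\psi_{j+1}=R_jD_j\psi_j$, so that $\psi_{h+1}=\psi$. By~\eqref{eq:mean},
\[
\E\,Y(\psi_{j+1})=Y(\xi_{j+1})\,\E\,Z_\alpha(\omega_j^TD_j\psi_j).
\]
The function $y\mapsto Z_\alpha(\omega_j^TD_jy)$ is again in $\mathcal H_\alpha$. By induction, the conditional law $\nu$ of $\psi$ satisfies
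\[
\int Y\,d\nu=Y(\xi_{h+1})\prod_{j=1}^hZ_\alpha(\omega_j^TD_j\xi_j),\qquad Y\in\mathcal H_\alpha.
\]
By~\eqref{eq:addition}, the squares of the harmonic coefficients of $\nu$ of positive degree add up to
\[
\Xi=\sum_{\alpha\ge1}N_\alpha\prod_{j=1}^hZ_\alpha(\omega_j^TD_j\xi_j)^2 .
\]
If $\Xi$ is finite, $\nu$ has a density $f$ with $\|f-1\|_{L^2}^2=\Xi$. In any case, the distance from $\nu$ to the uniform law is at most $\sqrt\Xi/2$.

Under $\Prob_0$, the $D_j$ are independent Haar matrices given the transcripts, while the $\omega_j$ and $\xi_j$ are functions of the transcripts. By~\eqref{eq:dim} we have $N_\alpha\ge\max\{d,2\alpha+1\}$, and so
\[
\E_0\,\Xi=\sum_{\alpha\ge1}N_\alpha^{1-h}\le d^{3-h}\sum_{\alpha\ge1}\frac1{(2\alpha+1)^2}\le\frac{d^{3-h}}4 .
\]
For $0\le i\le N$, consider the law that draws $D$ and the first $i$ transcripts as in $\Prob_0$, and the others by the transition rules of $\Prob_1$ found above. These laws lead from $\Prob_1$ to $\Prob_0$. Consecutive ones differ only in the rule for one vector $\psi$, whose past is distributed as in $\Prob_0$. Their distance is therefore at most $\E_0\sqrt\Xi/2\le d^{(3-h)/2}/4$. Summing over $i$ proves the lemma.
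\end{proof}

\begin{lemma}\label{lem:growth}
For every controller, possibly randomized, and every $N\ge1$, there are $D$ and a deterministic sequence in $\Co(\setV_D)$ that follows the schedule $k_i=i\tau'$ and satisfies
\[
\Prob\{|x_{NT}|\le2^N|x_0|\}\le2^{-N}+\tfrac14Nd^{(3-h)/2}.
\]
\end{lemma}
\begin{proof}
First fix the seed. For uniform $\psi$ and any $y\in\R^d$, Newton's shell formula gives $\E|y-\psi|^{2-d}=\max\{1,|y|\}^{2-d}\le1$. Since $d\ge3$, Jensen's inequality yields $\E|y-\psi|^{-1}\le1$.

Under $\Prob_0$, the vector $\psi$ is independent of the other quantities on the right of~\eqref{eq:restart2}. Hence $\zeta_1$ almost surely never vanishes, and $|\zeta_1|/|\zeta_1^+|$ has conditional mean at most $1/\gamma$ in every period. Returning to the original variables and using~\eqref{eq:gain4}, we obtain $\E_0|x_{NT}|^{-1}\le4^{-N}$. As $|x_0|=1$, Markov's inequality bounds the $\Prob_0$-probability of the event in the statement by $2^{-N}$.

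Lemma~\ref{lem:tv} now gives the asserted bound under $\Prob_1$. Average it over the seed. By Fubini's theorem, it holds for some fixed value of $D$ and of all the matrices $R_j$.
\end{proof}

\section{Evaluation of gains from online data}\label{sec:upper}
We turn to upper bounds. Throughout this section, $\setV\in\setC(n,m,M,\ell)$ and $\tau\le\ell$.

Let $\setK$ be a net of accuracy $1/(6M^3\ell)$ in the ball $\|K\|\le M$, with $|\setK|\le(13M^4\ell)^{nm}$. Let $K^\circ\in\setK$ be a point nearest to the gain of Definition~\ref{def:class}. By increasing $\lambda$, we may assume $\lambda=(2\kappa)^{-1/\ell}\ge1/(2M)$. Every matrix $A_k+B_kK^\circ$ then has $P$-norm at most $\lambda(1+1/(3\ell))$. Since $e^{1/3}/2<1/\sqrt2$, it follows that
\begin{equation}\label{eq:net}
\|\Phi\|\le M,\qquad\|\Phi\|^2\le\tfrac12\ \text{ if }i\ge\ell,
\end{equation}
for every product $\Phi$ of $i$ such matrices.

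\subsection{From evaluation to stabilization}
Divide time into known \emph{blocks}, with lengths between $\ell$ and $4\ell$. Let $y_t\ne0$ be the state at the start of block $t$. Let $f_t(K)$ be the factor by which the feedback $u=Kx$, started from $y_t$, would multiply the squared norm over this block.

\begin{definition}\label{def:probe}
A \emph{probe of size $\Lambda\ge2$} is a randomized way of choosing the inputs in a block and returning numbers $\hat f_t(K)$ for all $K\in\setK$. Whatever the past, it must satisfy the following conditions.
\begin{enumerate}
\item[(P1)] Under the probe, and under every gain in $\setK$, all states of the block, including the final one, obey $|x|^2\le e^{\Lambda-1}|y_t|^2$.
\item[(P2)] For all $K\in\setK$, $|\hat f_t(K)|\le\Lambda^3$ and $\E\hat f_t(K)\ge\min\{f_t(K),\Lambda\}$. Moreover, $\E\hat f_t(K^\circ)\le1/2$.
\end{enumerate}
\end{definition}

The next lemma applies exponential weights~\cite{auer}.

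\begin{lemma}\label{lem:weights}
Given a probe of size $\Lambda$, there is a controller such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|x_k|\le\exp\Big(600\Lambda^8\log\frac{e|\setK|}{\delta}-\frac{k}{64\ell}\Big)|x_0|\quad\text{for all }k.
\]
\end{lemma}
\begin{proof}
The controller keeps a distribution $\pi_t$ on $\setK$, initially uniform. With probability $1/(8\Lambda)$, it probes in block $t$ and sets $g_t=8\Lambda\hat f_t$. Otherwise it applies a gain drawn from $\pi_t$ and sets $g_t=0$. It then updates $\pi_{t+1}\propto\pi_te^{-\eta g_t}$, where $\eta=1/(64\Lambda^7)$.

Put $\rho_t=|y_{t+1}|^2/|y_t|^2$ and
\[
X_t=\min\{\rho_t,\Lambda\}-1+g_t(K^\circ)-\langle\pi_t,g_t\rangle+\eta\langle\pi_t,g_t^2\rangle .
\]
If some $y_t$ vanishes, the controller applies zero inputs from then on, and we set $X_i=-1/4$ for $i\ge t$.

By (P1), $\log\rho_t\le\min\{\rho_t,\Lambda\}-1$. Also $|\eta g_t|\le1$, and $e^{-w}\le1-w+w^2$ for $|w|\le1$. Therefore
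\[
\log\rho_t+\frac1\eta\log\frac{\pi_t(K^\circ)}{\pi_{t+1}(K^\circ)}\le X_t .
\]
Summing these inequalities gives
\begin{equation}\label{eq:sum}
\log\frac{|y_t|^2}{|y_0|^2}\le64\Lambda^7\log|\setK|+\sum_{i<t}X_i.
\end{equation}

Given the past, the mean of $\min\{\rho_t,\Lambda\}$ is at most $1/8+\langle\pi_t,\min\{f_t,\Lambda\}\rangle$. By (P2), the second term is at most the mean of $\langle\pi_t,g_t\rangle$. The mean of $g_t(K^\circ)$ is at most $1/2$, and that of $\eta g_t(K)^2$ is at most $1/8$. Thus $X_t$ has conditional mean at most $-1/4$. It also satisfies $|X_t|\le\Delta\coloneqq17\Lambda^4$.

By Hoeffding's lemma, $\exp(\sum_{i<t}(X_i+1/8)/(4\Delta^2))$ is a supermartingale. By the maximal inequality, with probability at least $1-\delta$,
\[
\sum_{i<t}X_i\le1156\Lambda^8\log(1/\delta)-t/8\quad\text{for all }t.
\]
Insert this in~\eqref{eq:sum} and use (P1) inside the blocks. A time $k$ in block $t$ has $t\ge k/(4\ell)-1$, and the claim follows.
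\end{proof}

\subsection{Two probes}
Both probes rest on quadratic interpolation. If $\sum_i\alpha_i=1$, then for any vectors $p_i$ and any matrix $\Phi$,
\begin{equation}\label{eq:interp}
\Big|\Phi\sum_i\alpha_ip_i\Big|^2=\sum_{i,j}(2\alpha_i\alpha_j-\delta_{ij}\alpha_i)\Big|\Phi\,\frac{p_i+p_j}2\Big|^2,
\end{equation}
as is seen by expanding the squares. The coefficients do not involve $\Phi$, which will be the unknown future closed-loop product. We multiply them along a trajectory, like the importance weights of off-policy evaluation~\cite{precup}. Unlike those weights, they are signed, and the probe need not reproduce the inputs of the gain being evaluated.

\begin{lemma}\label{lem:fast}
For arbitrary parameter variation and blocks of length $\ell$, there is a probe of size $\Lambda=(160m^3M^4)^\ell$.
\end{lemma}
\begin{proof}
Let $\mathbf e_0=0$ and let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\R^m$. At each step, draw $(i,j)$ uniformly from $\{0,\dots,m\}^2$ and apply $u_k=|x_k|(\mathbf e_i+\mathbf e_j)/2$. For $K\in\setK$, let $\alpha_0,\dots,\alpha_m$ be the affine coordinates of $Kx_k/|x_k|$ with respect to $\mathbf e_0,\dots,\mathbf e_m$. Put
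\[
w_k(K)=(m+1)^2(2\alpha_i\alpha_j-\delta_{ij}\alpha_i),
\]
or $w_k(K)=1$ if $x_k=0$. Return
\begin{equation}\label{eq:estimator}
\hat f_t(K)=\frac{|y_{t+1}|^2}{|y_t|^2}\prod_kw_k(K).
\end{equation}

Let $\Phi_k$ be the closed-loop product for $K$ from time $k$ to the end of the block. It is deterministic. Apply~\eqref{eq:interp} with $\Phi=\Phi_{k+1}$ and $p_i=A_kx_k+|x_k|B_k\mathbf e_i$. This shows that $w_k(K)|\Phi_{k+1}x_{k+1}|^2$ has conditional mean $|\Phi_kx_k|^2$. By backward induction, $\E\hat f_t(K)=f_t(K)$.

We have $|\alpha_i|\le2\sqrt mM$, so $|w_k(K)|\le40m^3M^2$. One step multiplies the state norm by at most $2M$ under the probe, and by at most $2M^2$ under a gain in $\setK$. Hence $|\hat f_t(K)|\le\Lambda$ and (P1) holds. Finally, $f_t(K^\circ)\le1/2$ by~\eqref{eq:net}.
\end{proof}

With a long dwell time, one interpolation per dwell interval is enough.

\begin{lemma}\label{lem:slow}
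For a known $\tau$-schedule with $2n+m\le\tau\le\ell$, there is a probe of size $\Lambda=\ell(40n^2M^2)^J$, where $J=\lceil\ell/\tau\rceil$.
\end{lemma}
\begin{proof}
Cut the intervals of the schedule into \emph{pieces} with lengths in $[\tau,2\tau)$, and let a block consist of $J$ consecutive pieces. Its length lies in $[\ell,4\ell]$. Consider a piece of length $S$, with matrices $(A,B)$ and initial state $x$. Count time from its start, and put $y(K)=(A+BK)^Sx$. We first show that the controller can compute all the points $y(K)$, $K\in\setK$, and then end the piece at any chosen point of their convex hull. For $x=0$, zero inputs do this, so let $x\ne0$.

\emph{Computing the points.} We use the online experiment of~\cite{experiment,gramlich}. For as long as possible, choose $u_k\in\{|x|\mathbf e_0,\dots,|x|\mathbf e_m\}$ so that $(x_k,u_k)$ is linearly independent of the earlier pairs of the piece. This stops at a time $k^*\le n+m$. At that time the earlier pairs span $V\times\R^m$, where $V$ is the span of the earlier states, and $x_{k^*}\in V$. The data determine $[A\ B]$ on $V\times\R^m$, and the image of this space lies in $V$. Since $x\in V$, they determine every trajectory starting from $x$.

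\emph{Reaching a point.} A point of the convex hull is reached from $x$ by a convex combination $u_0',\dots,u_{S-1}'$ of closed-loop input sequences. Let $\bar u_k$ be the inputs already applied, with $\bar u_k=0$ for $k\ge k^*$. Divide the vector polynomial $\sum_k(u_k'-\bar u_k)\theta^{S-1-k}$ by the characteristic polynomial $\chi(\theta)$ of $A|_V$. Let $\sum_{i<n}\tilde u_i\theta^i$ be the remainder. Since $\chi(A)B=0$,
\[
\sum_{k<S}A^{S-1-k}B(u_k'-\bar u_k)=\sum_{i<n}A^iB\tilde u_i .
\]
As $S-n\ge k^*$, the controller can apply $\tilde u_i$ at time $S-1-i$, and zero at the other remaining times. This reaches the point.

The coefficients of the dividend have norm at most $(2M)^{2S+1}|x|$. Each of the at most $S$ division steps multiplies this bound by at most $(1+M)^n$. All states of the piece are therefore bounded by $(2M)^{(n+3)S+1}|x|\le(2M)^{5nS}|x|$. Over a block, the norm grows by at most $(2M)^{20n\ell}$. The same bound holds under any gain in $\setK$, and (P1) follows.

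\emph{The probe.} In each piece, \emph{reject} every $K$ with $|y(K)|>M|x|$. Let $Y$ be the set of the points $y(K)$, $K\in\setK$, of norm at most $M|x|$. By~\eqref{eq:net}, $K^\circ$ is never rejected, so $Y$ is nonempty. Let $n'\le n$ be its affine dimension, and choose $p_0,\dots,p_{n'}\in Y$ spanning a simplex of largest volume. By Cramer's rule, every point of $Y$ has affine coordinates $|\alpha_i|\le1$; this is the barycentric spanner argument of~\cite{awerbuch}.

Draw $(i,j)$ uniformly from $\{0,\dots,n'\}^2$ and end the piece at $(p_i+p_j)/2$. Give each gain not yet rejected the weight $(n'+1)^2(2\alpha_i\alpha_j-\delta_{ij}\alpha_i)$, where the $\alpha_i$ are the coordinates of $y(K)$. At the end of the block, return $\hat f_t(K)=\Lambda^3$ if $K$ was rejected in one of its pieces. Otherwise return~\eqref{eq:estimator}, with one weight per piece. The latter value has modulus at most $(12n^2M^2)^J\le\Lambda$.

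If no outcome of the draws rejects $K$, backward induction with~\eqref{eq:interp} gives $\E\hat f_t(K)=f_t(K)$. This covers $K^\circ$, for which $f_t\le1/2$. Any other gain is rejected with probability at least $(n+1)^{-2J}\ge1/\Lambda$, so that $\E\hat f_t(K)\ge\Lambda^2-\Lambda\ge\Lambda$. This proves (P2).
\end{proof}

\subsection{Long settling times}
When $\ell/\tau$ exceeds $n$, it is better to discard Lyapunov certificates that the data contradict, as in unfalsified control~\cite{safonov}. An elementary packing argument bounds the cost.

\begin{lemma}\label{lem:packing}
Let $H=(49M^5\ell)^{2n+m}$. There is a deterministic controller that, under arbitrary parameter variation, achieves
\[
|x_k|\le M(4M^3)^H\big(1-\tfrac1{4\ell}\big)^k|x_0|.
\]
\end{lemma}
\begin{proof}
Put $\lambda_0=1-1/(2\ell)\ge2^{-1/\ell}$ and $\lambda_1=1-1/(4\ell)$. For a pair with $\|K\|\le M$ and $I\preceq P\preceq M^2I$, define
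\[
\varphi(x,u,x^+)=|x^+|_P-\lambda_0|x|_P-M^2|u-Kx|.
\]
This function is positively homogeneous and $2M^3$-Lipschitz. For the pair of Definition~\ref{def:class}, it is nonpositive on every transition of the plant.

The controller keeps a list of triplets, initially empty. It selects the lexicographically first pair with $\varphi\le0$ on the list and applies $u=Kx$. Whenever $|x_{k+1}|_P>\lambda_1|x_k|_P$, it appends $(x_k,u_k,x_{k+1})/|x_k|$ to the list and selects again.

For the pair in use, a new triplet has $\varphi>1/(4\ell)$. Its distance from all earlier triplets therefore exceeds $1/(8M^3\ell)$. All triplets have norm at most $3M^2$, so at most $H$ are ever appended. A step that appends a triplet multiplies $|x|$ by at most $2M^2\le4M^2\lambda_1$. A run of $i$ other steps multiplies it by at most $M\lambda_1^i$. The bound follows.
\end{proof}

\section{Optimal overshoot under polytopic parametric uncertainty}\label{sec:main}
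We can now state the main result.

\begin{thm}\label{thm:main}
Let $1\le m\le n$, $1\le\tau\le\ell$ and $M\ge\max\{2,\ell^4\}$. Put $r=\min\{\ell/\tau,n\}$, and let $\Gamma=\Gamma(n,m,M,\ell,\tau)$ be as in Definition~\ref{def:overshoot}, where the schedule is known to the controller.
\begin{enumerate}
\item[\textit{i)}] If $h\coloneqq\lfloor r/45\rfloor\ge5$, then
\[
\log_2\Gamma\ge\lfloor3^{(h-3)/2}\rfloor .
\]
This bound already holds over plants with one effective input and at most $C\ell^{21}$ vertices.
\item[\textit{ii)}] If $m\ge3$, $n\ge m\ell/\tau$ and $h\coloneqq\lfloor r/15\rfloor\ge5$, then
\[
\log_2\Gamma\ge\lfloor m^{(h-3)/2}\rfloor .
\]
\item[\textit{iii)}] If $\tau=1$ or $\tau\ge2n+m$, then
\[
\log\Gamma\le(nM)^{Cr}.
\]
For every other $\tau$, this bound holds with $\min\{\ell,n\}$ in place of $r$. The controllers that attain these bounds drive the state to zero exponentially, almost surely.
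\end{enumerate}
In particular, \eqref{eq:law} holds if $\tau=1$ or $\tau\ge2n+m$.
\end{thm}
\begin{proof}
Let $\tau'$ be the odd number in $\{\tau,\tau+1\}$, so that $\tau'\le3\tau/2$.

\textit{i)} Use Section~\ref{sec:lower} with $p=1$ and $q=d=3$. Then $n_0=33h\le n$ and $5T\le45h\tau\le\ell$. By Lemma~\ref{lem:member}, the padded plants belong to $\setC(n,m,M,\ell)$ and have at most $3L^3(2T+3)^{18}\le C\ell^{21}$ vertices. Take $N=\lfloor d^{(h-3)/2}\rfloor\ge3$ in Lemma~\ref{lem:growth}. For every controller, there are then a plant and a parameter sequence for which the probability of an overshoot at most $2^N$ does not exceed $1/8+1/4<1/2$. Hence $\Gamma\ge2^N$.

\textit{ii)} Take $q=1$ and $p=d=m$. Then $n_0=5mh\le n$ and $5T\le15h\tau\le\ell$, and the same argument applies.

\textit{iii)} We have $m\le n$, $\ell\le M$ and $\log|\setK|\le nm\log(13M^4\ell)$. Lemma~\ref{lem:weights} with $\delta=1/2$, combined with Lemma~\ref{lem:fast}, gives $\log\Gamma\le(nM)^{C\ell}$ for every $\tau$. For $\tau\ge2n+m$, Lemma~\ref{lem:slow} and the inequality $J\le2\ell/\tau$ give $\log\Gamma\le(nM)^{C\ell/\tau}$. Lemma~\ref{lem:packing} gives $\log\Gamma\le M^{Cn}$ for every $\tau$. We use the controller with the smallest bound. None of these controllers depends on $\delta$, so letting $\delta\to0$ proves almost sure exponential convergence.
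\end{proof}

\begin{remark}
The lower bounds apply to every scheme based on online data, whatever its window length, excitation signal or optimization problem. Their proof allows the controller to know the law of the parameter process and the whole plant except $D$. They also bound any quadratic cost with state weight at least $I$, since such a cost is at least $\sup_k|x_k|^2$.
\end{remark}

\begin{remark}\label{rem:det}
Randomization is needed in \textit{iii)}. Take $\ell=\tau=1$ and $M=\max\{2,\sqrt m\}$. For $K\in\{\pm1\}^m$, consider the scalar plant $x^+=b^T(u-Kx)$ with $\|b\|_1\le2$, padded to $n=m$ states. It admits the transition $x^+=2x$ unless $\|u/x-K\|_\infty<1$, and this inequality holds for at most one $K$. Present a deterministic controller with the states $1,2,4,\dots$. After $2^m-1$ steps, some $K$ is still compatible with the run. The overshoot is thus at least $2^{2^m-1}$, whereas \textit{iii)} gives $\exp((2m)^C)$.
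\end{remark}

\subsection{Role of the assumptions}
The lower bounds hold for every dwell time and remain valid if the schedule is hidden. Among the upper bounds, only Lemma~\ref{lem:slow} uses the schedule. We have not determined the exponent for $1<\tau<2n+m$, or for hidden schedules with $\tau>1$. In those cases, our results place it between $\min\{\ell/\tau,n\}$ and $\min\{\ell,n\}$, up to the factors in~\eqref{eq:law}.

The systems visited in Section~\ref{sec:lower} are stabilizable but not controllable. For known schedules with $\tau\ge2n+m$, this is unavoidable. On a controllable system, the experiment in Lemma~\ref{lem:slow} ends with $V=\R^n$, and the state can then be steered to zero. Likewise, the full-rank condition imposed on the online window in~\cite[Assumption~2]{sanchez} fails within each dwell interval of our plant, whatever input is applied. Robust stabilizability and a long dwell time therefore do not suffice to enforce that condition by excitation.

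\section{Examples}\label{sec:examples}
We evaluate Theorem~\ref{thm:main} in three regimes.

\emph{One input and fast variation.} Let $m=\tau=1$, $\ell=n$ and $M=n^4$. Then
\[
\exp\big(2^{\Omega(n)}\big)\le\Gamma\le\exp\big(2^{O(n\log n)}\big).
\]
For the plants that give the lower bound, polynomially many vertex samples yield an overshoot of at most $n^4$. For time-invariant plants of the same class, the experiment in Lemma~\ref{lem:slow}, followed by a gain designed on $V$, gives $2^{O(n\log n)}$.

\emph{One input and long dwell time.} Let $m=1$, $\tau=3n$, $\ell=3n^2$ and $M=\ell^4$. Each dwell interval is now long enough to identify the part of the current system that the trajectory can reach. Nevertheless $r=n$, and the same doubly exponential bounds hold. If instead $\ell$ is a fixed multiple of $\tau=3n$ and $M=\ell^4$, then $\log\Gamma$ is at most polynomial in $n$.

\emph{Many inputs.} Let $n=m^2$, $M=m$, $\tau=1$ and $75\le\ell\le m^{1/4}$. Parts \textit{ii)} and \textit{iii)} give $\log\Gamma=m^{\Theta(\ell)}$. The upper bound in~\eqref{eq:law}, including its logarithmic factor, is therefore attained up to an absolute constant.

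\section{Conclusions}\label{sec:conclusions}
For noise-free, quadratically stabilizable polytopic systems, online data can replace vertex experiments, but the worst-case overshoot is at least doubly exponential in $\min\{\ell/\tau,n\}$ under the conditions of Theorem~\ref{thm:main}. This holds even with random probing and parameters that ignore the controller. The exponent is correct up to a logarithmic factor for arbitrary variation, and for known schedules with dwell time at least $2n+m$. The offline data used in robust adaptive designs thus supply information that the running plant can withhold for an exponentially long time.

Our controllers establish what is attainable and are not computationally efficient. Efficient versions for bounded $\ell/\tau$, intermediate dwell times, and noisy data remain to be studied.

\begin{thebibliography}{99}
\bibitem{kothare} M.~V. Kothare, V.~Balakrishnan, and M.~Morari, ``Robust constrained model predictive control using linear matrix inequalities,'' \emph{Automatica}, vol.~32, 1996.
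\bibitem{informativity} H.~J. van Waarde, J.~Eising, H.~L. Trentelman, and M.~K. Camlibel, ``Data informativity: A new perspective on data-driven analysis and control,'' \emph{IEEE Trans. Autom. Control}, vol.~65, 2020.
\bibitem{nguyen} H.~H. Nguyen, M.~Friedel, and R.~Findeisen, ``LMI-based data-driven robust model predictive control,'' \emph{IFAC-PapersOnLine}, vol.~56, 2023.
\bibitem{sanchez} I.~Sanchez, F.~Fele, and D.~Limon, ``An adaptive extension to robust data-driven predictive control under parametric uncertainty,'' arXiv preprint, Nov. 2025.
\bibitem{xie} Y.~Xie, J.~Berberich, and F.~Allg\"ower, ``Adaptive data-driven min-max MPC for linear time-varying systems,'' arXiv:2603.06536, 2026.
\bibitem{experiment} H.~J. van Waarde, ``Beyond persistent excitation: Online experiment design for data-driven modeling and control,'' \emph{IEEE Control Syst. Lett.}, vol.~6, 2022.
\bibitem{gramlich} D.~Gramlich and C.~Ebenbauer, ``Fast identification and stabilization of unknown linear systems,'' arXiv:2208.10392, 2022.
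\bibitem{chenhazan} X.~Chen and E.~Hazan, ``Black-box control for linear dynamical systems,'' in \emph{Proc. COLT}, 2021.
\bibitem{misspec} X.~Chen, U.~Ghai, E.~Hazan, and A.~Megretski, ``Robust online control with model misspecification,'' arXiv:2107.07732, 2021.
\bibitem{tsiamis} A.~Tsiamis, I.~Ziemann, M.~Morari, N.~Matni, and G.~J. Pappas, ``Learning to control linear systems can be hard,'' arXiv:2205.14035, 2022.
\bibitem{zeng} X.~Zeng, Z.~Liu, Z.~Du, N.~Ozay, and M.~Sznaier, ``On the hardness of learning to stabilize linear systems,'' arXiv:2311.11151, 2023.
\bibitem{rotulo} M.~Rotulo, C.~De~Persis, and P.~Tesi, ``Online learning of data-driven controllers for unknown switched linear systems,'' \emph{Automatica}, vol.~145, 2022.
\bibitem{yu} J.~Yu, V.~Gupta, and A.~Wierman, ``Online adversarial stabilization of unknown linear time-varying systems,'' arXiv:2304.02878, 2023.
\bibitem{martensson} B.~M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Syst. Control Lett.}, vol.~6, 1985.
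\bibitem{fubarmish} M.~Fu and B.~R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Autom. Control}, vol.~31, 1986.
\bibitem{wang} Z.~Wang, G.~O. Berger, and R.~M. Jungers, ``Data-driven control of switched linear systems with probabilistic stability guarantees,'' arXiv:2103.10823, 2021.
\bibitem{minasyan} E.~Minasyan, P.~Gradu, M.~Simchowitz, and E.~Hazan, ``Online control of unknown time-varying dynamical systems,'' in \emph{Proc. NeurIPS}, 2021; arXiv:2202.07890.
\bibitem{kilian} J.~Kilian, ``Founding cryptography on oblivious transfer,'' in \emph{Proc. STOC}, 1988.
\bibitem{emerson} J.~Emerson, R.~Alicki, and K.~\.Zyczkowski, ``Scalable noise estimation with random unitary operators,'' \emph{J. Opt. B}, vol.~7, 2005.
\bibitem{diaconis} P.~Diaconis, \emph{Group Representations in Probability and Statistics}. Institute of Mathematical Statistics, 1988.
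\bibitem{atkinson} K.~Atkinson and W.~Han, \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol.~32, 2002.
\bibitem{precup} D.~Precup, R.~S. Sutton, and S.~Singh, ``Eligibility traces for off-policy policy evaluation,'' in \emph{Proc. ICML}, 2000.
\bibitem{awerbuch} B.~Awerbuch and R.~Kleinberg, ``Online linear optimization and adaptive routing,'' \emph{J. Comput. Syst. Sci.}, vol.~74, 2008.
\bibitem{safonov} M.~G. Safonov and T.-C. Tsao, ``The unfalsified control concept and learning,'' \emph{IEEE Trans. Autom. Control}, vol.~42, 1997.
\end{thebibliography}

\end{document}
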